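# Exact Domination of Kernel Density Estimators at No Asymptotic Cost

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Improvement Inherited from Exchangeability
3. A Uniform Gain over Estimator (1)
4. Exact Domination with Prescribed Asymptotic Risk
5. Mean Square Error Comparisons

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a square integrable density $f$ on $\mathbb R^p$. By an *estimator* we mean a Borel function $\delta(X_1,\dots,X_n;z)$ that is square integrable in $z$. Loss and risk are

$$L(u)=\|u-f\|_2^2,\qquad \mathrm{MISE}(\delta,f)=\mathrm E\,L(\delta).$$

Fix a norm $\|\cdot\|$ on $\mathbb R^p$, and write $|\cdot|$ for the Euclidean norm. Let $K(x)=\kappa(\|x\|)$ be a probability density, with $\kappa$ bounded and nonincreasing. The kernel estimator is

$$g_n(z)=\frac1n\sum_{i=1}^nK_{\hat A}(z-X_i),\qquad K_A(x)=|\det A|\,K(Ax). \tag{1}$$

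The matrix $\hat A$ fixes both the bandwidth and the shape of the neighborhoods. It may be any Borel function of the sample such that, for a constant $b\ge1$,

$$\text{the singular values of }\hat A\text{ lie in }[n^{-b},n^b]. \tag{2}$$

Rodríguez [12] introduced his double smoothing estimators in search of a competitor to (1) with two properties. It should be better at every density, whatever smoothing parameter is used, and its advantage should be able to grow without bound. The comparisons in [12] and [13] concern leading asymptotic terms at twice differentiable densities. Here we require the first property exactly, at every sample size and every square integrable density, and ask how much of the second can be kept.

The two requirements conflict. To gain a great deal at some densities an estimator must sometimes depart far from (1), and it will sometimes do so by mistake. Accordingly, results on selection, aggregation and adaptation (see [15], [11], [6], [8]) are asymptotic, or carry a factor above one or a positive remainder. The same is true of the fully data-driven shrinkage of kernel means in [10]. Exact comparisons are available within the class of kernel estimators [4], and for estimates that fail to be densities [7]. West [16] showed that the usual kernel estimates are not coherent predictive distributions. Adaptation with no loss against a baseline is studied in [1] for a different problem.

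We treat the following members of the family (1). In Cases I and II we put $\rho_n=1$.

**Case I: (Compact kernel, data-driven matrix)**
$\kappa=0$ on $(1,\infty)$, and $\kappa(s)\ge c(1-s)^\beta$ on $[0,1)$ for some $c>0$, $\beta\ge0$. This includes the uniform, triangular, Epanechnikov and biweight kernels of any norm.

**Case II: (Gaussian kernel, data-driven bandwidth)**
$K(x)=\pi^{-p/2}e^{-|x|^2}$, and $\hat A$ is a multiple of the identity.

**Case III: (Gaussian kernel, data-driven matrix)**
$K$ is as in Case II, and the singular values of $\hat A$ lie in a deterministic interval $[1/(\rho_nh_n),1/h_n]\subset[n^{-b},n^b]$, with $1\le\rho_n\le n^{1/100}$.

Cross-validation, plug-in rules and rules of thumb are covered once they are truncated to these ranges.

Our main result is that exact domination costs nothing asymptotically. In each of the three cases, and for **any** sequence of estimators $T_n$, we construct estimators $f_n^*$ such that

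$$\mathrm{MISE}(f_n^*,f)<\mathrm{MISE}(g_n,f)\quad\text{for every }n\ge2\text{ and every density }f\in L^2, \tag{3}$$

while, with $n'=n-o(n)$,

$$\mathrm{MISE}(f_n^*,f)\le(1+o(1))\,\mathrm{MISE}(T_{n'},f)+O(n^{-k})\quad\text{for every bounded }f\text{ and every }k. \tag{4}$$

The competitor $T_n$ may be a parametric fit, a wavelet estimator, a double smoothing estimator, or a procedure for which no theory exists. The analogue of (3) fails for a finite Gaussian sequence, where a linear smoother with weights in $(0,1)$ is a unique Bayes rule and cannot be dominated at all.

In section 2 we give an explicit correction that never increases the MISE of a nonnegative estimator. In section 3 we prove that, applied to (1), it gains an amount that does not depend on $f$.

Section 4 contains the main theorem. The gain of section 3 is very small, but it exceeds the error probability of a suitable validation test. It therefore pays for all the occasions on which the test wrongly prefers $T_{n'}$.

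In section 5 we deduce that a single dominating estimator attains the rate $n^{-2s/(2s+p)}$ at bounded densities of every Sobolev smoothness $s$. For $s\ge2$ its risk is negligible compared with that of (1). We also show that, for continuous kernels and a fixed bandwidth, no exact improvement is possible at a single point.

Our constants are very large, and we make no claim about practical sample sizes. Estimators whose bandwidth varies with $z$ are allowed as $T_n$, but not as $g_n$.

## 2 Improvement Inherited from Exchangeability

Let $n\ge2$ and let $\delta\ge0$ be an estimator. Hold $W=(X_1,\dots,X_{n-1})$ fixed and write

$$q(x,y)=\delta(W,x;y)$$

for the estimate at $y$ when the last observation is $x$. Define

$$\begin{aligned}
D(x,y,z)&=q(x,y)q(y,z)q(z,x)-q(x,z)q(z,y)q(y,x),\\
B(x,y,z)&=q(y,z)q(z,x)+q(x,z)q(z,y)+q(x,z)q(y,z).
\end{aligned}$$

The equation $D=0$ is Kolmogorov's reversibility criterion for triangles (see [9]), and posterior means satisfy it. Reversible chains enter admissibility theory in a different way in [5].

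Let $w_*$ be the first point of $W$ with the largest first coordinate. Put

$$\chi(x)=c_p\,n^{-1}(1+|x-w_*|)^{-p-1},$$

where $c_p\in(0,1]$ is such that $\int\chi\le1/n$. Define

$$\omega(x,y,z)=\frac{\chi(x)\chi(y)\chi(z)}{1+D^2(x,y,z)+B^2(x,y,z)+B^2(y,z,x)+B^2(z,x,y)},$$

$$\varphi(x,y)=\int DB\,\omega\,dz,\qquad G(x)=\iint D^2\omega\,dy\,dz,\qquad \psi(x,y)=\min\Big\{\frac{G(y)}{16},\frac{q(x,y)}3\Big\}.$$

The corrected estimator is

$$\delta^*(W,x;y)=q(x,y)-\tfrac12\varphi(x,y)-\psi(x,y). \tag{5}$$

**Proposition 2.1 (Exchange inequality)** *We have $|\delta^*-\delta|\le\chi$, and for every density $f\in L^2$,*

$$\mathrm{MISE}(\delta^*,f)\le\mathrm{MISE}(\delta,f)-3\,\mathrm E\|\psi(X_n,\cdot)\|_2^2. \tag{6}$$

PROOF. The function $D$ changes sign under every transposition of its arguments, and $B$ is symmetric in its first two arguments. Hence $\omega$ is symmetric and $\varphi(x,y)=-\varphi(y,x)$. Also $|\varphi(x,y)|\le\chi(x)\chi(y)/2$ and $G\le\chi$, which proves the first assertion.

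Multiplying out gives

$$q(x,y)B(x,y,z)-q(x,z)B(x,z,y)=D(x,y,z).$$

Average the absolutely convergent integral $\iint q(x,y)BD\omega\,dy\,dz$ with the one obtained by interchanging $y$ and $z$. This yields

$$\langle q(x,\cdot),\varphi(x,\cdot)\rangle=G(x)/2.$$

Since $\int B^2\omega\,dz\le1$, the Cauchy–Schwarz inequality gives $\|\varphi(x,\cdot)\|_2^2\le G(x)$. Using $q\ge3\psi\ge0$ and $(u+v)^2\le\frac32u^2+3v^2$, we obtain for each $x$

$$\|\delta^*\|_2^2-\|\delta\|_2^2\le-\tfrac12G(x)-6\|\psi(x,\cdot)\|_2^2+\tfrac38G(x)+3\|\psi(x,\cdot)\|_2^2.$$

Because $2\psi(x,y)\le G(y)/8$, it follows that

$$L(\delta^*)-L(\delta)\le-3\|\psi(x,\cdot)\|_2^2+\frac18\Big\{\int Gf-G(x)\Big\}+\int\varphi(x,y)f(y)\,dy.$$

Integrate against $f(x)\,dx$. The term in braces vanishes, and so does the last term, by antisymmetry. Taking the expectation over $W$ proves (6). □

## 3 A Uniform Gain over Estimator (1)

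Let $g_n^*$ be the estimator (5) for $\delta=g_n$. In this section the constants depend only on $p$, $K$ and $b$, and $\Lambda=\log n$.

**Theorem 3.1 (Uniform gain)** *In Cases I, II and III, for every $n\ge2$ and every density $f\in L^2$,*

$$\mathrm{MISE}(g_n^*,f)\le\mathrm{MISE}(g_n,f)-\exp(-C\rho_n^2\log^2n). \tag{7}$$

*In Case I the gain is at least $n^{-C}$.*

We translate so that $w_*=0$. All points of $W$ then have nonpositive first coordinate. Let $e$ be the first unit vector. By (2), $q\le n^{C_0}$ everywhere, for a constant $C_0$.

**Lemma 3.1** *Let $\Theta\ge\Lambda$. Suppose that the following hold for every $W$.*

*i. There is a ball $U_0$ about $0$ such that $q(x,y)\ge n^{-C}$ for all $x\in\mathbb R^p$ and $y\in U_0$.*

*ii. For every $x_0\in U_0$ there are balls $U_1,\dots,U_\ell$ such that each choice of points $x_i\in U_i$ has $|D(x_0,x_i,x_j)|\ge e^{-\Theta}$ for some $1\le i<j\le\ell$.*

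*iii. $\ell\le n^C$, and all the balls have radius at least $n^{-C}$ and lie within distance $n^C$ of $0$.*

*Then $\mathrm{MISE}(g_n^*,f)\le\mathrm{MISE}(g_n,f)-e^{-C'\Theta}$ for every density $f\in L^2$.*

PROOF. Average $\sum_{i<j}D^2(x_0,x_i,x_j)\ge e^{-2\Theta}$ over independent uniform points of $U_1,\dots,U_\ell$. On these balls $\omega\ge n^{-C}$. Hence $G(x_0)\ge e^{-C\Theta}$ for every $x_0\in U_0$. By (i), $\psi(x,\cdot)\ge e^{-C\Theta}$ on $U_0$ for every $x$. Now apply (6). □

PROOF. (of theorem 3.1, Case I)
Choose $r=cn^{-b}$ so that $|u|\le r$ implies $\|Au\|\le1/2$ for all $A$ satisfying (2). Then

$$q(x,y)\ge n^{-C}\quad\text{if }|y|\le r\text{ or }|y-x|\le r. \tag{8}$$

Let $U_0$ have radius $r$. Fix $x_0\in U_0$, and let $A$ be the matrix selected for the sample $(W,x_0)$. Let $y$ be whichever of $0$ and $x_0$ has the larger first coordinate. Let $u$ maximize the first coordinate on $\{\|Au\|\le1\}$. Then $2r\le|u|\le Cn^b$, and $q(x_0,\cdot)$ vanishes at points whose first coordinate exceeds that of $y+u$.

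Put $\eta=r/(8|u|)$. Let $U_1$ have center $y+(1-\eta)u$ and radius $\eta r$. Let $U_2$ have center $y+u+re/2$ and radius $r/4$. For $x_1\in U_1$ we have $\|A(x_1-y)\|\le1-\eta/2$, so $q(x_0,x_1)\ge n^{-C}$ by the lower bound on $\kappa$. For $x_2\in U_2$ we have $q(x_0,x_2)=0$ and $|x_2-x_1|\le r$. By (8),

$$D(x_0,x_1,x_2)=q(x_0,x_1)q(x_1,x_2)q(x_2,x_0)\ge n^{-C}.$$

Lemma 3.1 applies with $\Theta=C\Lambda$. □

The Gaussian kernel has no edge, and we replace the single triangle by a walk. In both Gaussian cases $U_0$ will be such that, after enlarging $C_0$, we have $q(x,x_0)\ge n^{-C_0}$ for all $x$ and all $x_0\in U_0$. Given $x_0$, define

$$\nu(x)=\frac{q(x_0,x)}{q(x,x_0)}\le n^{2C_0},\qquad \Phi(x,y)=\nu(x)q(x,y).$$

We call $\Phi(x,y)$ the *flow* of the step $x\to y$, and we call the step *balanced* if $\Phi(y,x)\ge\Phi(x,y)/2$. Notice that

$$D(x_0,x,y)=q(x,x_0)q(y,x_0)\{\Phi(x,y)-\Phi(y,x)\}.$$

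Therefore

$$D(x_0,x,y)\ge\tfrac12n^{-2C_0}\Phi(x,y)\quad\text{if the step is unbalanced,} \tag{9}$$

$$\min\{\nu(y),q(y,x)\}\ge\tfrac12n^{-2C_0}\Phi(x,y)\quad\text{if it is balanced.} \tag{10}$$

By (9) and lemma 3.1, it suffices to find an unbalanced step with flow at least $\exp(-C\rho_n^2\Lambda^2)$.

PROOF. (of theorem 3.1, Case III)
Let $U_j$ have center $jh_ne/2$ and radius $h_n/4$, for $0\le j\le\ell$, and take $x_j\in U_j$. Since $|x_{j+1}-x_j|\le h_n$, we may assume $q(x_j,x_{j+1})\ge n^{-C_0}$. In particular $\nu(x_1)\ge n^{-2C_0}$. If the steps $x_1\to\dots\to x_j$ are balanced, then (10) gives

$$\nu(x_j)\ge n^{-(3C_0+1)j}.$$

On the other hand $x_\ell$ is at distance at least $(\ell-1)h_n/2$ from $W$ and from $x_0$, so

$$\nu(x_\ell)\le n^{2C_0}\exp\{-(\ell-1)^2/(4\rho_n^2)\}.$$

These bounds are incompatible when $\ell=\lceil C\rho_n^2\Lambda\rceil$ with $C$ large. Some step is therefore unbalanced, and the first such step has flow at least $\exp(-C\rho_n^2\Lambda^2)$. □

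PROOF. (of theorem 3.1, Case II)
Here the bandwidth can vary by a large power of $n$, so the steps must grow geometrically. Let $a\ge2$ be a constant, to be fixed below. Put $s_j=2^jn^{-b}$, and let $J$ be the least integer with $s_J^2\ge a\Lambda n^{2b}$. Thus $J\le C\Lambda$. Let

$$\mathcal S=\{0\}\cup\{s_j,3s_j:0\le j\le J+1\},\qquad r=(8n^{2b}\max\mathcal S)^{-1}.$$

For each $s\in\mathcal S$ choose a point $x_s$ in the ball of radius $r$ about $se$. We abbreviate $x_s$ to $s$ in the arguments of $q$, $\nu$ and $\Phi$. Let $\sqrt{\tau_s}$ be the singular value of $\hat A$ for the sample $(W,x_s)$.

The distance from $x_{s'}$ to that sample differs from $\min(s',|s'-s|)$ by at most $2r$. A sum of $n$ positive terms lies between its largest term and $n$ times that term. By the choice of $r$, therefore,

$$\big|\log q(s,s')+\tau_s\min(s',|s'-s|)^2\big|\le C_0\Lambda, \tag{11}$$

where $C_0$ can be taken independent of $a$. Fix $a=2C_0+2$.

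Let $i$ be the first index with $\tau_{s_i}s_i^2\ge a\Lambda$. By (2), $1\le i\le J$. Put $\sigma=s_i$ and consider the walk

$$s_0\to s_1\to\dots\to s_i=\sigma\to2\sigma\to3\sigma\to\sigma.$$

When (11) is applied to the final triangle, the terms in $\tau_{2\sigma}$ and $\tau_{3\sigma}$ cancel. We obtain

$$\log\frac{q(\sigma,2\sigma)\,q(2\sigma,3\sigma)\,q(3\sigma,\sigma)}{q(2\sigma,\sigma)\,q(3\sigma,2\sigma)\,q(\sigma,3\sigma)}\ge3\tau_\sigma\sigma^2-6C_0\Lambda\ge6\Lambda>\log8.$$

The ratio is unchanged if $q$ is replaced by $\Phi$. Hence the last three steps are not all balanced.

It remains to bound the flows up to and including the first unbalanced step of the walk. By (11), $\nu(s_0)\ge n^{-C}$, and $q(s_j,s_{j+1})\ge n^{-a-C_0}$ for $j<i$. By (10), each balanced step in this part of the walk costs at most a factor $n^{C}$. The flows there are thus at least $\exp(-C\Lambda^2)$.

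Now let $s'\to s''$ be one of the last three steps, and let $s\to s'$ precede it. Inspection gives

$$\min(s'',|s''-s'|)=\sigma,\qquad \min(s,|s-s'|)\ge\sigma/2.$$

So (11) implies $q(s',s'')\ge n^{-5C_0}q(s',s)^4$. If $s\to s'$ is balanced, then (10) yields

$$\Phi(s',s'')\ge n^{-C}\Phi(s,s')^5.$$

This inequality is used at most three times. The first unbalanced step therefore has flow at least $\exp(-C\Lambda^2)$. □

## 4 Exact Domination with Prescribed Asymptotic Risk

### Conditions on the Validation Sample

Let $t=t_n$ be any sequence such that, for all large $n$,

$$\rho_n^2\log^3n\le t\le n^{1/40}. \tag{12}$$

The choice $t=n^{1/40}$ is always allowed. Put $m=\lceil n/t\rceil$ and $n'=n-2m$.

**Theorem 4.1 (Exact domination at no asymptotic cost)** *Let $g_n$ be given by (1) and (2) in Case I, II or III. Let $t$ satisfy (12), and let $T_n$ be any sequence of estimators. There are estimators $f_n^*$ with the following properties.*

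*i. For every $n\ge2$ there is an $\varepsilon_n>0$ such that, for every density $f\in L^2$,*

$$\mathrm{MISE}(f_n^*,f)\le\mathrm{MISE}(g_n,f)-\varepsilon_n. \tag{13}$$

*ii. For every $M_0$ there are $C$ and $n_1$ such that, if $n\ge n_1$ and $\|f\|_\infty\le M_0$,*

$$\mathrm{MISE}(f_n^*,f)\le(1+1/t)\,\mathrm{MISE}(T_{n'},f)+Ct^6/n. \tag{14}$$

*iii. For every bounded density $f$ there is an $n_2(f)$ such that, if $n\ge n_2(f)$,*

$$\mathrm{MISE}(f_n^*,f)\le(1+1/t)\,\mathrm{MISE}(T_{n'},f)+e^{-t/2}. \tag{15}$$

For $n$ below a threshold $n_0$, which does not depend on $f$, we take $f_n^*=g_n^*$. Then (13) is theorem 3.1. From now on $n\ge n_0$, and in particular $n'\ge n/2\ge m$ and $t\ge2$.

### Construction of the Estimator

Let $F_n$ be the empirical distribution, $P$ the law with density $f$, and $g_A=K_A*F_n$. We write $\mu u$ for $\int u\,d\mu$.

We first discretize $\hat A$. Let $\eta$ be a sufficiently high negative power of $n$. Round the entries of $(1-\eta)\hat A$ to multiples of $\eta^2$, and call the result $A^\circ$. It belongs to a deterministic set $\mathcal A$ of at most $n^C$ invertible matrices. Moreover $\|A^\circ x\|\le\|\hat Ax\|$ for all $x$, and $|\det\hat A|\le(1+C\eta)|\det A^\circ|$.

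Since $\kappa$ is nonincreasing, $g_n\le(1+C\eta)g_{A^\circ}$. Both functions are densities bounded by a fixed power of $n$, and $\|g_n-g_{A^\circ}\|_1\le C\eta$. We can thus choose $\eta$ so that

$$L(g_{A^\circ})\le L(g_n)+1/n\ \text{ for every }f,\qquad |L(g_{A^\circ})-L(g_n)|\le(1+\|f\|_\infty)/n.$$

Proposition 2.1 gives $|L(g_n^*)-L(g_n)|\le\|\chi\|_\infty\|g_n^*+g_n-2f\|_1\le5/n$. Consequently

$$L(g_{A^\circ})\le L(g_n^*)+6/n\ \text{ for every }f,\qquad |L(g_{A^\circ})-L(g_n^*)|\le(6+\|f\|_\infty)/n. \tag{16}$$

Next split the sample into parts of sizes $n',m,m$, with empirical distributions $F^0,F^1,F^2$. Put $H=(F^1+F^2)/2$. Compute $T_{n'}$ from the first part, and let $T$ be its $L^2$ projection on the closed convex set

$$\Big\{u:\ 0\le u\le t,\ \int u\le1\Big\}.$$

If $\|f\|_\infty\le t$, then $L(T)\le L(T_{n'})$.

For $A\in\mathcal A$ define

$$Q(\mu,\mu')=\iint K_A(x-y)\,d\mu(x)\,d\mu'(y),\qquad \zeta=K_A*F^0-T,$$

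$$v=K_A(0)/n,\qquad w=t^2v,\qquad \alpha=t/\sqrt n,\qquad R=t+w+\sup_x K_A*F^0(x).$$

We estimate $\Delta_A=L(g_A)-L(T)$ by a variant of least squares cross-validation [14]:

$$S_A=\frac{n'}nQ(F^0,H)+\frac{2m}nQ(F^1,F^2)-HT,\qquad \hat\Delta_A=\|g_A\|_2^2-\|T\|_2^2-2S_A.$$

The term $Q(F^1,F^2)$ is needed because $g_A$ uses the whole sample, including the validation points. The margin of error is the statistic

$$\Gamma_A=C_1\alpha\big\{(H\zeta^2)^{1/2}+(Rw)^{1/2}+\alpha R\big\},$$

with $C_1$ a large absolute constant. Finally,

$$f_n^*=\begin{cases}T&\text{if }\hat\Delta_{A^\circ}\ge\Gamma_{A^\circ}+6/n,\\ g_n^*&\text{otherwise.}\end{cases} \tag{17}$$

The proof rests on two lemmas. The first says that the margin is valid for all densities, however large or rough. The second says that it is small for bounded ones.

**Lemma 4.1** *For every density $f\in L^2$ and every $A\in\mathcal A$,*

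$$\mathrm P\big[|\hat\Delta_A-\Delta_A|>\Gamma_A\big]\le Ce^{-t},$$

*where $C$ is an absolute constant.*

**Lemma 4.2** *Let $\|f\|_\infty\le M_0$, $n\ge n_1(M_0)$ and $A\in\mathcal A$. With probability at least $1-Cne^{-t}$,*

$$L(g_A)\ge c\big\{\|K_A*f-f\|_2^2+v\big\}-Ct^2/n, \tag{18}$$

$$\Gamma_A\le\frac{L(g_A)}{16t}+\frac{Ct^6}n\quad\text{whenever }L(T)\le L(g_A). \tag{19}$$

*The constants may depend on $M_0$.*

PROOF. (of equation (13))
By lemma 4.1, the event that $|\hat\Delta_A-\Delta_A|\le\Gamma_A$ for all $A\in\mathcal A$ has probability at least $1-n^Ce^{-t}$. If on this event (17) selects $T$, then by (16)

$$L(T)\le L(g_{A^\circ})-6/n\le L(g_n^*).$$

For every sample and every $f$ we have

$$L(T)-L(g_n^*)\le\|T\|_2^2+2\langle g_n^*,f\rangle\le t+2\|g_n^*\|_\infty\le n^C.$$

Theorem 3.1 now gives

$$\mathrm{MISE}(f_n^*,f)\le\mathrm{MISE}(g_n,f)-\exp(-C\rho_n^2\log^2n)+n^Ce^{-t}.$$

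By (12), the last term is less than half of the gain when $n\ge n_0$. □

PROOF. (of equation (14))
Let $\mathcal E$ be the event that the conclusions of both lemmas hold for all $A\in\mathcal A$. Its complement has probability at most $n^Ce^{-t}$, and $L(f_n^*)\le n^C$ always. So the complement contributes at most $e^{-t/2}$ to the risk for large $n$.

If $T$ is selected, then $L(f_n^*)=L(T)$. Suppose that $\mathcal E$ holds and $g_n^*$ is selected. Either $L(g_{A^\circ})<L(T)$, or (19) applies and

$$L(g_{A^\circ})-L(T)\le2\Gamma_{A^\circ}+\frac6n\le\frac{L(g_{A^\circ})}{8t}+\frac{Ct^6}n.$$

In both cases (16) yields

$$L(f_n^*)\le\Big(1+\frac1{4t}\Big)L(T)+\frac{Ct^6}n. \tag{20}$$

Taking expectations proves (14). □

PROOF. (of equation (15))
Since $K$ is an even density, its Fourier transform satisfies $1-\widehat K(\xi)\ge c\min(1,|\xi|^2)$. Also $|\widehat f|\ge1/2$ on some ball about the origin. Let $h$ be the operator norm of $A^{-1}$. On a fixed fraction of that ball, $|A^{-\top}\xi|\ge c_fh$. Plancherel's formula gives

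$$\|K_A*f-f\|_2^2\ge c_f\min(1,h^4).$$

Moreover $v\ge c/(nh^p)$. By (18) and (16), on $\mathcal E$ and for large $n$,

$$\min\{L(g_n),L(g_n^*)\}\ge c_f\,n^{-4/(p+4)}\ge c_f\,n^{-4/5}. \tag{21}$$

Now $t^7=o(n^{1/5})$. So when $g_n^*$ is selected, the last term of (20) is at most $L(f_n^*)/(4t)$. It follows that $L(f_n^*)\le(1+1/t)L(T)$ throughout $\mathcal E$. □

To prove the lemmas write $[Y]_t=(\mathrm E|Y|^t)^{1/t}$, so that $\mathrm P[|Y|>e[Y]_t]\le e^{-t}$. We use the Marcinkiewicz–Zygmund and Bernstein inequalities in the following form (see [2]). For independent centered $Y_1,\dots,Y_k$ and $t\ge2$,

$$\Big[\sum Y_i\Big]_t\le C\sqrt{tk}\,\max_i[Y_i]_t,\qquad \Big[\sum Y_i\Big]_t\le C\Big\{\Big(t\sum \mathrm EY_i^2\Big)^{1/2}+t\max_i\|Y_i\|_\infty\Big\}. \tag{22}$$

Let $J$ be an even density with $J\le nv$ and $J*f\le M$, and put

$$\bar J(x,y)=J(x-y)-J*f(x)-J*f(y)+\langle J*f,f\rangle.$$

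For disjoint sets $I,I'\subset\{1,\dots,n\}$ we claim that

$$\Big[n^{-2}\sum_{i\in I,\,j\in I'}\bar J(X_i,X_j)\Big]_t\le C\sqrt{t/n}\,\big\{\sqrt{tMv}+tv\big\}. \tag{23}$$

Indeed, the double sum equals $\sum_{i\in I}\{u(X_i)-Pu\}$, where $u(x)=\sum_{j\in I'}\{J(x-X_j)-J*f(x)\}$. Apply the first inequality of (22) conditionally on $u$, and then apply the second to $u(x)$ for each fixed $x$.

The bound (23) also holds for the sum over all $i\ne j$. That sum is four times the average, over all subsets $I$, of the sum over $I\times I^c$.

PROOF. (of lemma 4.1)
Put $Z^j=F^j-P$ and $Z=H-P=(Z^1+Z^2)/2$. We have

$$\langle g_A,f\rangle=\frac{n'}nQ(F^0,P)+\frac{2m}nQ(H,P),\qquad Q(F^1,F^2)-Q(H,P)=Q(Z,P)+Q(Z^1,Z^2).$$

Hence

$$\tfrac12(\Delta_A-\hat\Delta_A)=S_A-\langle g_A-T,f\rangle=Z\zeta+\frac{2m}n\big\{Q(Z^1,Z^2)-Q(Z^0,Z)\big\}. \tag{24}$$

Each bound below fails with probability at most $Ce^{-t}$.

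Let $M=\sup K_A*f$. Apply (22) to $K_A*Z^0(x)$ at a fixed point $x$ with $K_A*f(x)\ge M/2$. This gives $M/2\le R+C(\sqrt{tMv}+tv)$, and so $M\le CR$.

The last term of (24) is a combination of three double sums as in (23), with $J=K_A$ and with coefficients of size at most $2/(nm)\le2t/n^2$. Its absolute value is therefore at most

$$C\alpha(\sqrt{Mw}+w)\le C\alpha\sqrt{Rw}.$$

Conditionally on the first part of the sample, $\zeta$ is a fixed function with $|\zeta|\le R$. Since $t/m\le\alpha^2$, (22) gives

$$|Z\zeta|\le C\alpha\{(P\zeta^2)^{1/2}+\alpha R\},\qquad |Z\zeta^2|\le C\alpha R\{(P\zeta^2)^{1/2}+\alpha R\}.$$

The second bound implies

$$P\zeta^2\le2H\zeta^2+C\alpha^2R^2,\qquad H\zeta^2\le2P\zeta^2+C\alpha^2R^2. \tag{25}$$

Inserting the first of these in the bound for $|Z\zeta|$ completes the proof. □

PROOF. (of equation (18))
Put $d=\|K_A*f-f\|_2$ and $u=K_A*(K_A*f-f)$. Then

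$$L(g_A)=d^2+2(F_n-P)u+n^{-2}\sum_{i,j}\bar J(X_i,X_j),\qquad J=K_A*K_A.$$

Since $|u|\le M_0$ and $Pu^2\le M_0d^2$, (22) bounds the middle term in absolute value by $C(d\sqrt{t/n}+t/n)\le d^2/2+Ct/n$. The diagonal of the double sum contributes at least

$$(\|K_A\|_2^2-2M_0)/n=c_Kv-2M_0/n,\qquad c_K=\|K\|_2^2/K(0).$$

By (23) the off-diagonal part is at most $c_Kv/2+Ct^2/n$ in absolute value, for large $n$. The exceptional probability is at most $2e^{-t}$. □

PROOF. (of equation (19))
Partition $\mathbb R^p$ into the images under $A^{-1}$ of the unit lattice cubes. Each cell has expected count $\lambda\le C_2/v$. Put $s=e^2C_2/v+t$. The count of the cell reaches $s$ with probability at most $(e\lambda/s)^s\le e^2\lambda e^{-t}$. Summing over cells, all counts are below $s$ except with probability $e^2ne^{-t}$.

The suprema of $K$ over the cubes of any translate of the lattice have sum at most $C$. Hence $\sup K_A*F^0\le Cvs$, and

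$$R\le C(t+w).$$

Each $\|K_A*Z^j\|_2$ has mean at most $\sqrt{nv/m}$. By the bounded differences inequality [2], it is at most $C\sqrt{tnv/m}\le C\sqrt w$ except with probability $e^{-t}$. Thus $\|K_A*F^0-g_A\|_2\le C\sqrt w$. If $L(T)\le L(g_A)$, then

$$(P\zeta^2)^{1/2}\le M_0^{1/2}\|\zeta\|_2\le C\{L(g_A)^{1/2}+\sqrt w\}.$$

Put $V=L(g_A)+t^4/n$. Then $\alpha t\le\sqrt V$, and (18) gives $v\le CV$. Combining these bounds with (25),

$$\Gamma_A\le C\alpha\{t^{3/2}\sqrt V+t^2V\}\le\frac V{32t}+\frac{Ct^6}n+\frac{Ct^3}{\sqrt n}V.$$

By (12) the last term is at most $V/(32t)$ for large $n$. This proves (19), and with it theorem 4.1. □

The estimator $f_n^*$ can be made a probability density (compare [7]). Projecting it on $\{u\ge0,\ \int u\le1\}$ does not increase the loss. Spreading the missing mass uniformly over a ball of volume $V$ increases the loss by at most $3/V$, and $V$ may be as large as we please.

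## 5 Mean Square Error Comparisons

### The integrated error

**Corollary 5.1 (Unbounded relative efficiency)** *In each of Cases I, II and III there is a single sequence $f_n^*$ satisfying (13) with the following property. For every $s>0$ and every bounded density with $\int|\xi|^{2s}|\widehat f(\xi)|^2d\xi<\infty$,*

$$\mathrm{MISE}(f_n^*,f)=o\big(n^{-2s/(2s+p)}\big).$$

*If $s\ge2$, then $\mathrm{MISE}(g_n,f)/\mathrm{MISE}(f_n^*,f)\to\infty$.*

PROOF. We use a standard adaptive competitor. From the first half of a sample of size $k$, form the spectral cut-off estimators with frequencies $|\xi|\le2^j$, for $1\le2^{jp}\le k$. Project them on $\{0\le u\le\log k,\ \int u\le1\}$, and call the results $u_j$. For large $k$,

$$\mathrm E\,L(u_j)\le C2^{jp}/k+C\int_{|\xi|>2^j}|\widehat f|^2.$$

Let $T_k$ minimize $\|u_j\|_2^2-2F'u_j$, where $F'$ is the empirical distribution of the second half. By (22) and a union bound, except with probability $k^{-2}$ we have for all $j$

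$$L(T_k)-L(u_j)\le2(F'-P)(T_k-u_j)\le C\|T_k-u_j\|_2\sqrt{\frac{\log k}k}+\frac{C\log^2k}k.$$

Hence $\mathrm{MISE}(T_k,f)\le2\min_j\mathrm E\,L(u_j)+C\log^2k/k$.

The integral above is $o(2^{-2js})$. Take $2^j$ of order $\epsilon k^{1/(2s+p)}$, and let first $k\to\infty$ and then $\epsilon\to0$. This gives $\mathrm{MISE}(T_k,f)=o(k^{-2s/(2s+p)})$. The two assertions follow from (15) and (21). □

**Corollary 5.2 (Sharp constants are preserved)** *Consider Case I or II. Let $\mathcal F$ be a uniformly bounded class of densities whose minimax MISE is asymptotic to $cn^{-\gamma}$, with $c>0$ and $0<\gamma<1$. There are estimators satisfying (13) whose maximal MISE over $\mathcal F$ is asymptotic to $cn^{-\gamma}$.*

PROOF. Apply (14) to an asymptotically minimax sequence $T_n$, with $t=\log^3n$. □

Parametric efficiency is preserved too, because the remainder in (15) is smaller than every power of $n$. If $n\,\mathrm{MISE}(T_n,f)\to c$ at a bounded density $f$, then $\limsup n\,\mathrm{MISE}(f_n^*,f)\le c$.

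### The error at one point

The comparison in [12] is made at a fixed point $z$, where it has no exact counterpart. The next proposition applies to $g_n(z)$ whenever $K$ is continuous and $\hat A$ is a continuous symmetric function of the sample. Its proof follows the stepwise argument for multinomial problems (see [3]).

**Proposition 5.1 (Pointwise admissibility)** *Let $d\ge0$ be a bounded, continuous, symmetric function of the sample. Suppose that a statistic $d'$ satisfies $\mathrm E(d'-f(z))^2\le\mathrm E(d-f(z))^2$ for every bounded continuous density $f$. Then $d'=d$ almost everywhere.*

PROOF. Symmetrizing $d'$ lowers its risk by the mean square of the change. So it is enough to treat symmetric $d'$. Put $u=d'-d$. Taking $f$ Gaussian shows that $u$ is locally square integrable. The hypothesis reads

$$\mathrm E(u^2+2ud)\le2f(z)\,\mathrm Eu.$$

Let $f_0$ be a finite mixture of uniform densities on balls, and let $\theta\ge0$. Then $f_0$ is an almost everywhere limit of uniformly bounded continuous densities that have a common compact support and take the value $\theta$ at $z$. Taking $\theta=0$, and then $\theta\to\infty$, we find that under $f_0$

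$$\mathrm E(u^2+2ud)\le0,\qquad \mathrm Eu\ge0. \tag{26}$$

In particular $\mathrm Eu^2\le4\sup d^2$.

Let $(x_1,\dots,x_n)$ be a Lebesgue point of $u$. Let $f_0$ give mass $s_i$ to the ball of radius $\epsilon$ about $x_i$. For $j\in\{1,\dots,n\}^n$, consider the mean of $u$ over the product of the balls about $x_{j_1},\dots,x_{j_n}$. Taking equal masses shows that the corresponding means of $u^2$ are bounded. So along some sequence $\epsilon\to0$ the means of $u$ have limits $u_j$. Put $d_j=d(x_{j_1},\dots,x_{j_n})$. By (26), Jensen's inequality and homogeneity, for all $s_1,\dots,s_n\ge0$,

$$\sum_js_{j_1}\cdots s_{j_n}(u_j^2+2u_jd_j)\le0,\qquad \sum_js_{j_1}\cdots s_{j_n}u_j\ge0.$$

By symmetry, $u_j$ and $d_j$ depend only on the monomial. Suppose that some $u_j\ne0$, and take the lexicographically largest such monomial. It dominates the others with $u_j\neq0$ for a suitable choice $s_1\gg\dots\gg s_n$. The second inequality forces $u_j>0$, and then the first one fails. Hence all $u_j$ vanish, and in particular $u(x_1,\dots,x_n)=0$. □

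For such kernel estimators the situation is the one found by Stein for the normal mean: each value $g_n(z)$ is admissible, while the whole function is not. Under the conditions of theorem 4.1, the estimator that dominates it can also match the asymptotic risk of any given competitor at every bounded density, in the sense of (4).
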